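# Divergence of the perturbation expansion around finite replica-symmetry breaking in Ising spin glasses with a high-degree interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janiš, Kauch and Klíč proposed expanding the Parisi free energy around a state with one level of replica-symmetry breaking (1RSB), as a method for all mean-field spin glasses and all temperatures. We prove that the underlying Taylor series, taken along the segment from the reference order parameter to the exact one, can diverge. We consider Ising spins in zero field with even polynomial covariance. Fix $k$, and add $Vt^p/p$ to any such covariance, with $V>0$ small and $p$ large and even. For $0\le T\le p^{-2}$, the radius of convergence around the optimal $k$RSB state then tends to zero as $p\to\infty$, and the series is not Borel summable. For perturbations of the Sherrington-Kirkpatrick model, the radius has exact order $p^{-1/4}$ and the first-order error has order $p^{1/4}$. If the reference instead keeps the top part of the exact order parameter, the worst radius among models of degree $p$ has exact order $p^{-1/2}$. The pure $p$-spin glass attains this order.

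## I. INTRODUCTION

The free energy of a mean-field Ising spin glass is given by Parisi's variational formula [1–3]. Its order parameter is a function, which at zero temperature takes infinitely many values [4]. The support of the corresponding measure has recently been described for the Sherrington-Kirkpatrick (SK) model [5,6] and for the pure $p$-spin glass [7]. The function itself has no known closed form, so quantitative work relies on approximations.

Expansions have been developed around the critical temperature [8] and around the replica-symmetric state [9]. Janiš, Kauch and Klíč [10] start from a 1RSB state and expand in the remaining part of the order-parameter function. Their first correction compares well with numerical data for the SK model. They propose the method for all mean-field models down to zero temperature, but do not examine its convergence.

The closest convergence results that we know concern other series. Concetti [11] gives a convergence criterion for an expansion in a parameter of the boundary datum. Large orders of coupling expansions are studied in Refs. [12,13]. Poláčik and Šverák [14] show that the complex Burgers equation, which is the differentiated Parisi equation with a constant coefficient, develops singularities. Such a singularity need not affect the free energy, because the later evolution can pass through it or smooth it out.

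The aim of this paper is to show that singularities do reach the free energy, and to determine the order of the resulting radius of convergence. We work with Ising spins in zero field and with even polynomial covariances, and we expand along a straight segment in the space of order parameters. There are two results.

1. Add the term $Vt^p/p$ to the covariance, with $V$ small. For large even $p$ and $T\le p^{-2}$, the series around the optimal $k$RSB state diverges and is not Borel summable. Near the SK model its radius has order $p^{-1/4}$.
2. Keep the top of the exact order parameter and expand in the rest. The radius is then at least $1/(4\sqrt{\pi p})$ for every model of degree $p$. For the pure $p$-spin glass at zero temperature, with a 1RSB reference, it is asymptotic to $2.893\,p^{-1/2}$.

Aronow and Lopatto [15] add a term of high degree to create a new level of replica-symmetry breaking. We use the same device with a coefficient that vanishes as $1/p$.

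Section II defines the functional and the expansions. In Sec. III we deduce from the stationarity conditions that the exact order parameter has a high plateau. Section IV extends the Parisi equation to complex parameters, and Sec. V exhibits a branch point in the limit of large degree. The theorems are stated and proved in Sec. VI. Their scope is discussed in Sec. VII.

## II. FREE-ENERGY FUNCTIONAL

A *mixture* is a nonzero even polynomial $\xi$ with nonnegative coefficients and $\xi(0)=0$. It defines a centered Gaussian Hamiltonian on $\{\pm1\}^N$ with covariance $N\xi(\sigma\cdot\sigma'/N)$. The SK model has $\xi=t^2/2$. For $\beta=1/T\in(0,\infty]$ put
$$\phi_\beta(h)=\beta^{-1}\ln(2\cosh\beta h),\qquad \phi_\infty(h)=|h|.$$

A *profile* is a nondecreasing, right-continuous, integrable function $\mu:[0,1)\to[0,\infty)$ with $\mu\le\beta$. It is $\beta$ times Parisi's $x(q)$. We also regard functions of the overlap $t$ as functions of
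$$\tau=\xi'(1)-\xi'(t).$$
The interacting free energy $g_t(h)$ and the Parisi functional are defined by
$$\partial_\tau g=\tfrac12\left[g''+\mu\,(g'^2-1)\right],\qquad g_1=\phi_\beta,\tag{1}$$
$$P(\mu)=g_0(0)+\tfrac12\int_0^1(1-t)\,\xi''(t)\,\mu(t)\,dt.\tag{2}$$
Here $g$ is the usual solution minus $\frac12\int_t^1\xi''\mu$, and $P$ is minus the physical free energy. The letters $c,K$ denote positive constants whose values may change.

We use the following standard facts [2,3,16–18].

**(F1)** The functional $P$ has a unique minimizer $\mu_*$. Its minimum $P_*(\xi,\beta)$ equals $\lim(\beta N)^{-1}\mathbb E\ln Z_N$, or the limiting maximal energy per spin if $\beta=\infty$.

**(F2)** For $t<1$, the function $g_t$ is smooth, even, strictly convex and 1-Lipschitz. By the comparison principle, it increases with the initial datum, decreases with $\mu$, and is Lipschitz in $\mu\in L^1(d\tau)$. Also $\phi_\beta\le g_t\le\phi_\beta+\sqrt\tau$.

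**(F3)** Write $u=g_t'$ and $C=g_t''$, and evaluate both along the diffusion
$$dH_t=\xi''\mu u\,dt+\sqrt{\xi''}\,dB_t,\qquad H_0=0.$$
Then $u$ is a martingale, and $D(t)=\mathbb E(1-u^2)$ is $C^1$ on $[0,1)$ with $D'=-\xi''\,\mathbb EC^2$. The first variations are
$$\delta g_0(0)=-\tfrac12\int_0^1\xi''D\,\delta\mu\,dt,\qquad \delta P=\tfrac12\int_0^1\xi''(1-t-D)\,\delta\mu\,dt.\tag{3}$$

**(F4)** Let $S\subset[0,1)$ be the support of $d\mu_*$, with $\mu_*(0-)=0$. For $\mu=\mu_*$ and $q\in S$, one has $D(q)=1-q$ and $-D'(q)\le1$.

A *$k$RSB profile* equals $0$ on $[0,q_0)$, a finite constant $a_j$ on $[q_{j-1},q_j)$ for $1\le j\le k$, and $\beta$ on $[q_k,1)$. Intervals may be empty, and $q_k=1$ if $\beta=\infty$. We set $a_0=0$.

Given a reference profile $\bar\mu$, the perturbation expansion is the Taylor series at $z=0$ of
$$F(z)=P(\mu_z),\qquad \mu_z=(1-z)\bar\mu+z\mu_*,\qquad 0\le z\le1.\tag{4}$$
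The exact answer is $F(1)$. We denote the radius of convergence by $R$.

Reference [10] describes its small quantity in two ways, and we treat both.

- Its abstract expands in the difference from the 1RSB solution. This corresponds to taking for $\bar\mu$ the optimal 1RSB profile.
- Its Sec. IV multiplies the continuous function by an interpolation parameter and keeps the top plateau. With the scalar parameters held at their exact values, this corresponds to $\bar\mu=\mu_*\mathbf 1_{[Y,1)}$, where $Y=q_0+X$ in the notation of Ref. [10].

Suppose that $R>0$, and let $B(x)=\sum_n F^{(n)}(0)x^n/(n!)^2$. The series is *Borel summable* at $z=1$ if $\int_0^\infty e^{-x}B(x)\,dx$ converges. In that case $z^{-1}\int_0^\infty e^{-x/z}B(x)\,dx$ is holomorphic for $\operatorname{Re}(1/z)>1$ and equals $F$ for small $z>0$. Hence
$$\text{Borel summability implies that $F$ extends holomorphically to }|z-\tfrac12|<\tfrac12.\tag{5}$$

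## III. STATIONARITY CONDITIONS

We begin with bounds that hold for every mixture. Part (a) below extends an inequality that Chen [6] proved at the top of the SK support. The factorization of the density in its proof also appears in Refs. [5,6].

**Lemma 1.** *Let $\xi$ have degree at most $p$. Put $t_j=1-j/p$ and $A=\mu_*(t_1)$.*

*(a) For $q\in S$, $\ \mu_*(q)^2\,\xi''(q)(1-q)\le2$.*

*(b) For $q\in S$, $\ \mu_*(q)^2\int_q^1(1-t)\xi''\,dt\le2(1-q)$.*

*(c) Everywhere, $\mu_*\le\sqrt{2p/\tau}$ and $\mu_*\le\max(A,\sqrt{2e/\tau})$.*

*(d) Let $A\le b\le\beta$ and $0<b<\infty$. Let $\mu^b$ equal $\mu_*$ on $[0,t_2)$ and $b$ on $[t_2,1)$, and let $P_b$ be the functional at inverse temperature $b$. With $v=\xi'(t_1)-\xi'(t_2)$,*
$$P_b(\mu^b)\le P_*(\xi,\beta)+\tfrac12\,[b-\mu_*(t_2)]\,\xi(1)+b^{-1}e^{-b^2v/2}.$$

*Proof.* Consider first any step profile $\mu$ at finite $\beta$. On each step, $C-\mu(1-u^2)=2\partial_\tau g$ solves the linearization of Eq. (1). It is initially nonnegative, and it increases whenever $\mu$ drops as $\tau$ grows. Therefore
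$$C\ge\mu(1-u^2).\tag{6}$$

Let $\rho$ be the density of $H_t$. Up to a factor independent of $h$, the function $\rho e^{-\mu g}$ follows the forward heat flow on each step. At a jump it is multiplied by $e^{-\Delta\mu\,g}$. It is therefore even and log-concave, so $h(\rho'-\mu u\rho)\le0$.

Multiply $\rho'-\mu u\rho$ by $u(1-u^2)$, integrate by parts, and use (6). This gives
$$0\le\mathbb E\left[(1-3u^2)C+\mu u^2(1-u^2)\right]\le\mathbb E\left[(1-2u^2)C\right].$$
Two more applications of (6) give
$$\mathbb EC^2\ge\mu\,\mathbb E[(1-u^2)C]\ge\tfrac12\mu\,\mathbb EC\ge\tfrac12\mu^2D.$$
Consequently
$$D(t)\le D(q)\exp\left(-\tfrac12\int_q^t\xi''\mu^2\right),\qquad q\le t<1.\tag{7}$$
By approximation, (7) holds for all profiles and for $\beta=\infty$.

Differentiating (7) at $t=q$ and using (F4) proves (a).

For (b), remove a small fraction of the mass of $d\mu_*$ near $q$. Minimality and (3) give $\int_q^1\xi''(1-t)\le\int_q^1\xi''D$. By (7), $\mu_*(q)^2$ times the last integral is at most $2(1-q)$.

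For (c), it suffices to consider $q\in S$, because $\mu_*$ is constant on gaps of $S$ and $\tau$ decreases with $t$. Expanding $\xi''$ in powers of $t-q$ shows that $\int_q^1(1-t)\xi''\ge(1-q)\tau(q)/p$. Thus (b) gives the first bound. If $q\ge t_1$, then $\xi''(q)\ge\xi''(1)/e$, so $\tau(q)\le e\,\xi''(q)(1-q)$. Thus (a) gives the second.

For (d), raise $\mu_*$ to $\max(\mu_*,b)$ on $[t_2,1)$. This lowers $g$, so it increases $P$ by at most the middle term in (d). The new profile equals $b$ on $[t_2,t_1]$. Since $g_{t_1}\ge|h|$ and $e^{b|h|}\ge2\cosh bh-1$, the Cole-Hopf formula yields
$$e^{bg_{t_2}}\ge2\cosh bh-e^{-b^2v/2},\qquad\text{so}\qquad g_{t_2}\ge\phi_b-b^{-1}e^{-b^2v/2}.$$
The solution for $\mu^b$ at inverse temperature $b$ equals $\phi_b$ at $t_2$. Its integral term in (2) is no larger than that of the raised profile. Comparison proves (d). ∎

Now fix a mixture $\xi_0$, and for even $p$ put
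$$\xi=\xi_0+\frac Vp\,t^p.\tag{8}$$
By (F1), monotonicity in temperature and Jensen's inequality, every finite $b\le\beta$ satisfies
$$P_*(\xi,\beta)\le P_*(\xi,b),\qquad 0\le P_*(\xi,b)-P_*(\xi_0,b)\le\frac{bV}{2p}.\tag{9}$$

Let $P^0$ be the zero-temperature functional of $\xi_0$. Denote its minimum by $E_\infty$ and its infimum over $k$RSB profiles by $E_k$, and set $E_{-1}=\infty$. Part (b) of the next lemma uses an idea of Ref. [4], the insertion of a step near $t=1$.

**Lemma 2.** *Fix $V\ge0$, and let $p,\beta\to\infty$, with $\beta=\infty$ allowed.*

*(a) Profiles $\mu_n$ with bounded $P(\mu_n)$ are uniformly bounded on each $[0,r]$, $r<1$. A subsequence converges almost everywhere. If the limit $\mu_\infty$ is bounded, then $P^0(\mu_\infty)\le\liminf P(\mu_n)$ along that subsequence.*

*(b) No bounded profile minimizes $P^0$. Each $E_k$ is attained, and $E_k<E_{k-1}$.*

*(c) The minimum of $P$ over $k$RSB profiles is at most $E_k+\sqrt V+o(1)$.*

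*Proof.* (a) Since $g\ge0$, the integral in (2) is bounded. Monotonicity gives the local bound, and Helly's theorem gives the subsequence. Replacing $g_r$ by $|h|$ and dropping the integral over $[r,1]$ only lowers $P$. On $[0,r]$ we have $\xi''\to\xi_0''$ uniformly, so we may pass to the limit by (F2). Then let $r\to1$.

(b) For a bounded profile at zero temperature,
$$D(t)=\mathbb E(\operatorname{sgn}H_1-u)^2\ge\mathbb P(H_tH_1<0).$$
Without the drift, this probability has order $\sqrt{1-t}$. The drift is bounded, so Girsanov's theorem and Hölder's inequality give $D(t)\ge c(1-t)^{3/4}$ near $t=1$. By (3), adding a small step near $1$ lowers $P^0$.

A limit of $k$RSB profiles in (a) is a zero-temperature $k$RSB profile. Thus (a) with $V=0$ shows that $E_k$ is attained. Adding a step to the minimizer for $E_{k-1}$ gives the strict inequality.

(c) Use the minimizer for $E_k$ as a trial profile. Bound $g_r$ by $\phi_\beta+\sqrt{\tau(r)}$, let $p,\beta\to\infty$, and then let $r\to1$. ∎

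The added interaction forces a high plateau in the exact profile.

**Lemma 3.** *Fix $V>0$ in (8), and let $p\to\infty$ with $p^2\le\beta\le\infty$. Uniformly in $\beta$, we have $A\to\infty$, and there are numbers $\delta_p\to0$ such that*
$$\mu_*=A\qquad\text{for }\delta_p\le\tau\le V-\delta_p.\tag{10}$$
*If $\xi_0=t^2/2$, then $cp^{1/4}\le A\le Kp^{1/4}$.*

*Proof.* By (9), $\limsup P_*(\xi,\beta)\le E_\infty$. Hence $\mu_*(t)\to\infty$ whenever $t\to1$ together with $p\to\infty$. Otherwise Lemma 2(a) would produce a bounded minimizer of $P^0$.

At $t=1-x/p$ we have, locally uniformly in $x>0$,
$$\tau\to V(1-e^{-x}),\qquad \xi''(t)(1-t)\to Vxe^{-x}.$$
For large $p$, Lemma 1(a) therefore excludes points of $S$ from any fixed compact range of $x>0$. This proves (10).

Now let $\xi_0=t^2/2$, and let $q$ be the last point of $S$ in $[0,t_1]$. Since $\xi''\ge1$, Lemma 1(a) gives $1-q\le2/A^2$. Lemma 1(b) then gives $cA^2/p\le4/A^2$, which is the upper bound.

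For the lower bound we first show that
$$cb^{-3}\le P_*(\xi_0,b)-E_\infty\le Kb^{-3},\qquad b>1.\tag{11}$$
The SK minimizer at inverse temperature $b>1$ reaches the value $b$ by a jump at some $q_b<1$ [5, Theorem 1.1]. Moreover $b^{-2}<1-q_b<2b^{-2}$, and $bH_{q_b}$ has a density $Q(x)\cosh x$, where $Q$ is even and nonincreasing in $|x|$ [6, Theorem 1.2 and Lemma 2.2].

Because of the jump, we may vary $b$ in both directions while keeping the profile fixed on $[0,q_b)$. The function $P_*$ is convex in $1/b$, so for almost every $b$ this gives
$$-b^2\partial_bP_*(\xi_0,b)=\mathbb E\,\sigma(bH_{q_b})-\tfrac14b^2(1-q_b)^2,$$
where $\sigma(x)=\ln(2\cosh x)-x\tanh x$ is the entropy of one spin.

By (F4), $\mathbb E\operatorname{sech}^2(bH_{q_b})=1-q_b$. The binary entropy satisfies $\sigma\ge(\ln2)\operatorname{sech}^2$, so the right side is at least $(\ln2-\frac12)b^{-2}$. In the other direction, $\sigma(x)\cosh x\le Ke^{-|x|/2}$, and hence
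$$\mathbb E\sigma\le K\int_0^1Q\le K(1-q_b)\le Kb^{-2}.$$
Integration in $b$ proves (11).

By (10), $\mu_*(t_2)=A$. Apply Lemma 1(d) with $b=A$, and apply (9) and (11) at both $b=A$ and $b=p^{1/4}$. We obtain
$$cA^{-3}\le P_*(\xi,A)-E_\infty\le P_*(\xi,\beta)-E_\infty+e^{-cA^2}\le Kp^{-3/4}+e^{-cA^2}.$$
Since $A\to\infty$, the lower bound follows. ∎

## IV. PERTURBATION EXPANSION WITH COMPLEX PARAMETERS

To continue $F$ around a singularity we rotate the field axis, following the method of complex dilations [19]. For real $\lambda>0$, the function $\psi(\tau,y)=g(\lambda y)/\lambda$ starts from $\phi_{\lambda\beta}$ and solves
$$\partial_\tau\psi=\frac1{2\lambda^2}\left[\psi''+\lambda\mu\,(\psi'^2-1)\right].\tag{12}$$
We now allow complex $\mu$ and complex $\lambda$ with $|\lambda-1|<1/10$, and keep $y$ real. The heat kernel
$$G_s(y)=\frac{\lambda}{\sqrt{2\pi s}}\,e^{-\lambda^2y^2/2s}$$
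satisfies $\|G_s\|_1\le K$ and $\|G_s'\|_1\le Ks^{-1/2}$.

All our data differ from $|y|$ by a bounded Lipschitz function. Holomorphic dependence refers to this difference in $W^{1,\infty}$. A *solution* on $[0,L]$ has bounded $\psi'$ and obeys Duhamel's formula
$$\psi(s)=G_s*\psi(0)+\frac1{2\lambda}\int_0^s\mu(r)\,G_{s-r}*\left(\psi'(r)^2-1\right)dr.\tag{13}$$
Iterating (13) generates the expansion in powers of $\mu$. Put
$$[\mu]=\sup_{s\le L}\int_0^s|\mu(r)|(s-r)^{-1/2}\,dr.$$

**Lemma 4.**

*(a) Let $\|\psi'(0)\|_\infty\le M$, and let $[\mu]$ be small enough in terms of $M$. Then a solution exists with $\|\psi'\|_\infty\le K_M$ and $\|\psi(L)-\psi(0)\|_\infty\le K_M\sqrt L$.*

*(b) Let $\psi$ be a solution for a bounded $\mu$. Suppose that $\lambda_n\to\lambda$, that $\mu_n\to\mu$ almost everywhere, and that $\psi_n(0)\to\psi(0)$ uniformly. Suppose also that $\mu_n$ and $\psi_n'(0)$ are uniformly bounded. Then the solutions $\psi_n$ exist for large $n$, have uniformly bounded gradients, and converge uniformly to $\psi$.*

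*(c) Let $\beta<\infty$, $\psi(0)=\phi_{\lambda\beta}$ and $\mu=\beta(1+\eta)$, where $\|\eta\|_\infty$ is below a small absolute constant. Then a solution exists on any interval, with $\|\psi'\|_\infty\le K$ and $\|\psi-|y|\|_\infty\le K/\beta$.*

*These solutions depend holomorphically on $\lambda$, $\mu$ and the datum.*

*Proof.* (a) Differentiate (13) in $y$. This gives a fixed-point equation for $\psi'$ in $L^\infty$, whose quadratic term has norm at most $K[\mu]$. It is a contraction on a ball of radius $K(M+1)$. The iterates are holomorphic and converge uniformly. The last estimate follows from (13) and $\int_0^L|\mu|\le\sqrt L\,[\mu]$.

For bounded $\mu$, applying this on short intervals gives uniqueness and holomorphic dependence along any existing solution.

(b) By (a), all the solutions exist on a common short interval. Let $d(s)=\|\psi_n'(s)-\psi'(s)\|_\infty$. Placing the derivative on the kernel in the difference of the data gives
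$$d(s)\le o(1)\,(1+s^{-1/2})+K\int_0^s(s-r)^{-1/2}d(r)\,dr.$$
The singular Gronwall inequality gives $d(s)\to0$ for every $s>0$ in this interval. At its end, $\|\psi_n'\|_\infty\le\sup|\psi'|+1$ for large $n$. We may therefore restart with a fixed step length and reach $L$ in finitely many steps. Equation (13) then gives uniform convergence of $\psi_n$.

(c) Put $b=\lambda\beta$ and write $\psi=\phi_b+f/(b\cosh by)$. With $\tilde f=f'/b-f\tanh by$, Eq. (12) becomes
$$\partial_\tau f=\frac{f''}{2\lambda^2}-\frac{\beta^2}2f+\frac{\beta^2}2\left[\frac{(1+\eta)\tilde f^2-\eta}{\cosh by}+2\eta\tilde f\tanh by\right],\qquad f(0)=0.$$
The functions $\tanh by$ and $1/\cosh by$ are uniformly bounded, and
$$\int_0^\infty\beta^2e^{-\beta^2s/2}\left(1+\frac1{\beta\sqrt s}\right)ds\le K.$$
Hence Duhamel's map is a contraction on a small ball for the norm $\|f\|_\infty+\beta^{-1}\|f'\|_\infty$, whatever the length of the interval. The bounds follow, since $\psi'=\tanh by+\tilde f/\cosh by$. ∎

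For a real profile and real $\lambda$, the rescaled Parisi solution satisfies (13) with $|\psi'|\le1$. By uniqueness it coincides with the solutions just constructed.

Where $\mu$ equals a constant $m$, every solution obeys the Cole-Hopf formula
$$e^{\lambda m\psi(s)}=e^{-m^2s/2}\,G_s*e^{\lambda m\psi(0)}.\tag{14}$$
We will use (14) itself to continue across the plateau. This requires nonvanishing only at the end of the plateau, so zeros at intermediate times do no harm.

## V. LIMIT OF LARGE DEGREE

Fix $V>0$ and $L=\xi_0'(1)$. Let $\mu_\infty\ge0$ be a nonincreasing step function on $[0,L]$ with first value $a_\infty$. The limiting problem starts from $|y|$, applies (14) for time $V$, and then evolves with $\mu_\infty$ for time $L$.

Explicitly, with $\nu=\lambda m$, set
$$W(y)=e^{-\nu|y|-m^2V/2}\left(G_V*e^{\nu|\cdot|}\right)(y).$$
This function is even and tends to $1$ at infinity. If it has no real zero, put $\varepsilon=\nu^{-1}\ln W$, with the branch that vanishes at infinity. The singularity at $m=0$ is removable.

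Let $\Omega$ be the set of $(m,\lambda)$ for which $W$ has no real zero and Eq. (12), with coefficient $\mu_\infty$ and datum $|y|+\varepsilon$, has a solution on $[0,L]$. On $\Omega$ define
$$\mathcal F(m,\lambda)=\lambda\,\psi(L,0).$$
By Lemma 4, $\Omega$ is open and $\mathcal F$ is holomorphic. The set $\Omega$ contains $(m,1)$ for every $m\ge0$.

**Proposition 5.** *There are two paths in $\Omega$ that start at $(a_\infty,1)$ and thereafter satisfy $\operatorname{Re}m>a_\infty$. They end at points $(\hat m,\lambda_+)$ and $(\hat m,\lambda_-)$ with the same $\hat m$, and*
$$\mathcal F(\hat m,\lambda_+)\ne\mathcal F(\hat m,\lambda_-).$$

*Proof.* **The rotation.** By Lemma 4(b), the solution $\psi^0$ with coefficient $\mu_\infty$ and datum $|y|$ exists for $\lambda$ in a disc around $1$. For real $x_1,x_2$,
$$|\cosh(x_1+ix_2)|^2=\sinh^2x_1+\cos^2x_2\ge1+x_1^2-x_2^2.$$
Thus $|\cosh s|\ge1$ for $|\arg s|\le\pi/4$. Fix $\theta\in(0,1/20)$ so small that $\lambda_\pm=e^{\mp i\theta}$ lie in the disc and
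$$|\cosh s|\ge0.9\qquad\text{for }|\arg s|\le\pi/4+2\theta.\tag{15}$$
Constants below may depend on $\theta$.

**Large $m$.** Put $s=\nu|y|$. The identity $e^{\nu|y|}=2\cosh\nu y-e^{-\nu|y|}$ gives
$$W=2e^{-s}\left(\cosh s-\omega(y)\right),\qquad \omega=\tfrac12e^{-m^2V/2}\,G_V*e^{-\nu|\cdot|}.$$
Define
$$w(m)=\frac{e^{-m^2V/2}}{m\sqrt{2\pi V}},\qquad W_0=2e^{-s}(\cosh s-w).$$

Suppose that $|\lambda|=1$, $|\arg\nu|\le\pi/3$, $|m|\ge1$ and $|w|\le2$. Both $G_V$ and $G_V'$ are bounded, and $\int e^{-\nu|y|}dy=2/\nu$. Hence $|\omega|+|\omega'|\le K$ and $|\omega(y)-w|\le K(|y|+1/|m|)$. It follows that
$$\|W-W_0\|_\infty\le K/|m|,\qquad |W'(y)|\le K|m|\,e^{-|m||y|/2}.\tag{16}$$

**The paths.** For $|\kappa|\le1$ and a large integer $n$, solve
$$\zeta=2\pi in-\ln\cosh\kappa-\tfrac12\ln(4\pi\zeta)$$
by contraction on the disc $|\zeta-2\pi in|\le\sqrt n$. Put $m_n(\kappa)=\sqrt{2\zeta/V}$, using principal branches. Then $m_n$ is continuous and even in $\kappa$, and
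$$w(m_n(\kappa))=\cosh\kappa.$$
As $n\to\infty$, we have $|m_n|\to\infty$ and $\arg m_n\to\pi/4$, uniformly in $\kappa$.

Let $\kappa_0=i\pi/4$ and $\kappa_\pm=\pm e^{i\pi/4}$. Each path has four parts.

1. With $\lambda=1$, move $m$ along the real axis from $a_\infty$ to $|m_n(\kappa_0)|$.
2. Follow the circle of this radius counterclockwise to $m_n(\kappa_0)$.
3. Rotate $\lambda$ from $1$ to $\lambda_\pm$.
4. Follow $m_n(\kappa)$ as $\kappa$ runs along the segment from $\kappa_0$ to $\kappa_\pm$.

By evenness, both paths end at the same $\hat m=m_n(\kappa_\pm)$.

On parts 2 and 3 we have $|w|\le\cos(\pi/4)<0.9$, because $|w|$ increases along the arc. By (15), $|W_0|\ge c$ there.

On part 4,
$$W_0=(1-e^{\kappa-s})(1-e^{-\kappa-s}).$$
This can vanish only if $\kappa\in\nu\mathbb R+2\pi i\mathbb Z$. Now $\arg\nu\to\pi/4\mp\theta$. The segment $[\kappa_0,\kappa_\pm]$ lies strictly between the line $e^{i(\pi/4\mp\theta)}\mathbb R$ and its translate by $2\pi i$. So $|W_0|\ge c$ here too, uniformly for large $n$.

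By (16), $|W|\ge c$ on parts 2–4. Integrating $\varepsilon'=W'/(\nu W)$ from infinity gives
$$|\varepsilon'(y)|+|m|\,|\varepsilon(y)|\le Ke^{-|m||y|/2}.\tag{17}$$
Apply Lemma 4(b) around $\psi^0$. It shows that both paths lie in $\Omega$ for large $n$, and that $\psi-\psi^0\to0$ uniformly on parts 2–4.

**The integral of $\varepsilon$.** On part 4, dominated convergence gives
$$\int\varepsilon\,dy=\nu^{-2}\left[I(\kappa)+o(1)\right],\qquad I(\kappa)=2\int_0^{\nu\infty}\ln W_0\,ds.$$
The function $I$ is holomorphic on the strip between $\nu\mathbb R$ and $\nu\mathbb R+2\pi i$. For $\kappa=i\vartheta$ with $0<\vartheta<2\pi$, termwise integration gives
$$I=-4\sum_{j\ge1}\frac{\cos j\vartheta}{j^2}=-\vartheta^2+2\pi\vartheta-\frac{2\pi^2}3.$$
Therefore, on the whole strip,
$$I(\kappa)=\kappa^2-2\pi i\kappa-\tfrac23\pi^2.\tag{18}$$

**The remaining evolution.** Let $s_1$ be the length of the first step of $\mu_\infty$, and put $N=G_{s_1}*e^{\lambda a_\infty|\cdot|}$. Formula (14) for $\psi^0$ shows that $|N|\ge c$. By (17),
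$$\int\left(|y||\varepsilon|+|\varepsilon|^2\right)e^{2a_\infty|y|}\,dy=O(|m|^{-3}).$$
Expanding (14) in $\varepsilon$, or using the linear heat flow if $a_\infty=0$, we find in the supremum norm
$$\psi(s_1)-\psi^0(s_1)=\frac{G_{s_1}}N\int\varepsilon\,dy+O(|m|^{-3}).$$
By (14), each later step is holomorphic under small bounded perturbations of $\psi^0$. Thus
$$\psi(L,0)=\psi^0(L,0)+r(\lambda)\int\varepsilon\,dy+O(|m|^{-3}),$$
where $r$ is holomorphic in $\lambda$ and independent of $m$.

At $\lambda=1$, the derivative of each later step is an average with respect to a probability measure. Since $G_{s_1}/N>0$, we have $r(1)>0$. For real $\lambda$, rescaling $y$ shows that $r(\lambda)=\lambda r(1)$ and that $\lambda\psi^0(L,0)$ is a constant $\mathcal F^0$. Both identities extend to complex $\lambda$. Consequently, on part 4,
$$\mathcal F=\mathcal F^0+\frac{r(1)}{m^2}\left[\kappa^2-2\pi i\kappa-\tfrac23\pi^2+o(1)\right].$$
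The two end values differ by $\hat m^{-2}\left[-4\pi i\,e^{i\pi/4}r(1)+o(1)\right]$. Fix $n$ so large that this is nonzero. ∎

## VI. RESULTS

The first theorem covers every $k$RSB reference that improves, by a fixed margin, on the best value of the unperturbed model with one level fewer.

**Theorem 1.** *Fix a mixture $\xi_0$, an integer $k\ge0$, and real numbers $V>0$ and $E<E_{k-1}$. There are constants $c,K,p_0$ with the following property.*

*Let $p\ge p_0$ be even, $\xi=\xi_0+Vt^p/p$, and $p^2\le\beta\le\infty$. Let $\bar\mu$ be any $k$RSB profile with $P(\bar\mu)\le E$, and put $A=\mu_*(1-1/p)$. Then*
$$\frac cA\le R\le\frac KA,\qquad cA\le F(1)-F(0)-F'(0)\le KA,\tag{19}$$
*and the series at $z=1$ is neither convergent nor Borel summable.*

*Here $A\to\infty$ as $p\to\infty$, uniformly in $\beta$. If $\xi_0=t^2/2$, then $cp^{1/4}\le A\le Kp^{1/4}$. If $\sqrt V<E_{k-1}-E_k$, the conclusions hold for the optimal $k$RSB profile of $\xi$.*

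*Proof.* The statements about $A$ are Lemma 3. The last assertion follows from the others by Lemma 2(c), with $E_k+\sqrt V<E<E_{k-1}$.

For the rest, take any sequence of admissible $(p,\beta,\bar\mu)$ with $p\to\infty$. It suffices to prove the assertions, with some constants, along a subsequence.

**The reference profile.** Pass to a subsequence along which all $q_j$ and $a_j$ converge in $[0,\infty]$. The integral in (2) is at most $2E$, and $\beta\ge p^2$. This forces $p(1-q_k)\to0$, so $\tau(q_k)\to0$.

By Lemma 2(a), the limit $\mu_\infty$ of $\bar\mu$ is a bounded step function with $P^0(\mu_\infty)\le E<E_{k-1}$. It therefore has exactly $k$ distinct positive values. Hence $a:=a_k$ has a finite limit $a_\infty$, and $q_{k-1}$ stays away from $1$ if $k\ge1$.

Choose $\delta\to0$ with $\delta>\max(\delta_p,\tau(q_k))$. By (10),
$$\mu_z=m:=a+z(A-a)\qquad\text{for }\delta\le\tau\le V-\delta.$$
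We use $m$ as the variable, so bounded $m$ means $z=O(1/A)$. Define $\Omega$ and $\mathcal F$ as in Sec. V, regarding $\mu_\infty$ as a function of $\xi_0'(1)-\xi_0'(t)$.

**Convergence to the limiting problem.** Let $(m,\lambda)$ range over a relatively compact open subset of $\Omega$. Starting from $\phi_{\lambda\beta}$, we evolve with $\mu_z$ in three stages.

*First stage: $0\le\tau\le\delta$.* Up to $\tau(q_k)$ we have $\mu_z=\beta(1+\eta)$ with $|\eta|\le|z|$, so Lemma 4(c) applies. This interval is absent if $\beta=\infty$. From there to $\delta$, Lemma 1(c) gives
$$|\mu_z|\le K+\frac K{A\sqrt\tau},\qquad\text{so}\qquad[\mu_z]\le K\sqrt\delta+K/A\to0.$$
By Lemma 4(a), the solution exists and $\|\psi(\delta)-|y|\|_\infty\to0$.

*Second stage: $\delta\le\tau\le V-\delta$.* Apply (14). Its right side, multiplied by $e^{-\nu|y|}$, is a function $W_p$ that converges to $W$ in $W^{1,\infty}$. Define
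$$\psi(V-\delta)=|y|+\nu^{-1}\left[\ln W+\ln(W_p/W)\right],$$
with the principal branch in the last term. This is holomorphic in $(m,\lambda)$ and converges to $|y|+\varepsilon$. At $m=0$ the bracket vanishes, and Cauchy's formula gives the same conclusions there.

*Third stage: $V-\delta\le\tau\le V+L$.* Here $\mu_*\le A$, so $\mu_z$ is uniformly bounded. For each fixed $\tau>V$, the overlap $t$ stays away from $1$, and Lemma 2(a) gives $z\mu_*\to0$. After shifting time, $\mu_z\to\mu_\infty$ almost everywhere. Lemma 4(b) applies for time $L$, and Lemma 4(a) covers the remaining time $\delta$.

We obtain holomorphic functions $\mathcal F_p(m,\lambda)=\lambda\psi(V+L,0)$ such that
$$\mathcal F_p\to\mathcal F\qquad\text{locally uniformly on }\Omega.\tag{20}$$

**The radius.** For real $\lambda$ near $1$ and real $m$ slightly above $a$, this construction is the ordinary Parisi evolution. Therefore
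$$F(z)=\mathcal F_p(m,\lambda)+\tfrac12\int_0^1(1-t)\xi''\mu_z\,dt.\tag{21}$$
The last term is affine in $z$. By the identity theorem, $\mathcal F_p$ is independent of $\lambda$ on a fixed neighborhood of $(a_\infty,1)$. Equation (21) then extends $F$ holomorphically to a fixed disc in $m$. This gives $R\ge c/A$.

Suppose that $F$, as a function of $m$, extends holomorphically to a domain containing the $m$-projections of both paths of Proposition 5. By uniqueness of analytic continuation, (21) holds along both paths. Thus
$$\mathcal F_p(\hat m,\lambda_+)=\mathcal F_p(\hat m,\lambda_-).$$
For large $p$ this contradicts (20) and Proposition 5. The paths are bounded and do not depend on $p$, so $R\le K/A$.

**Borel summability.** In the variable $m$, the disc in (5) has diameter $[a,A]$. For large $p$, its union with the fixed disc around $a_\infty$ contains both projected paths. The same contradiction excludes Borel summability.

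**The first correction.** Both $F(0)$ and $F(1)$ lie in $[0,E]$, and the derivative of the last term of (21) is bounded. By (20) and (3),
$$\frac{F'(0)}A\to\partial_m\mathcal F(a_\infty,1)=-\tfrac12\int_0^VD\,d\tau<0,$$
where $D$ belongs to the real limiting problem. This proves the second estimate in (19). ∎

Thus, near the SK model, the first correction changes a bounded error into an error of order $p^{1/4}$.

We turn to the expansion that keeps the top of the exact profile. Let $w_1\approx-1.35481+1.99147\,i$ be a zero of $\operatorname{erfc}$ of least modulus [20].

**Theorem 2.** *Let $\bar\mu=\mu_*\mathbf 1_{[Y,1)}$ with $0\le Y\le1$.*

*(a) For every mixture of degree at most $p$, every $\beta\in(0,\infty]$ and every $Y$,*
$$R\ge\frac1{4\sqrt{\pi p}}.$$

*(b) Let $\xi=t^p$ and $2\le\beta\le\infty$. Suppose that $\bar\mu$ is a 1RSB profile and $\mu_*$ is not. As $p\to\infty$ through even integers, uniformly in such $\beta$ and $Y$,*
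$$\sqrt p\,R\to\frac{|w_1|}{\sqrt{\ln2}}\approx2.893.$$
*For large $p$, the series is not Borel summable at $z=1$.*

By Lemma 2(b), the hypothesis of (b) holds at zero temperature with $Y=1$. At positive temperature it describes the Gardner phase [7].

*Proof.* (a) The evolution on $[Y,1]$ does not depend on $z$, and $|g_Y'|\le1$. Below $Y$ the coefficient is $z\mu_*$, and Lemma 1(c) gives $[z\mu_*]\le\pi\sqrt{2p}\,|z|$.

At $\lambda=1$ we have $\|G_s'\|_1=\sqrt{2/(\pi s)}$. The quadratic term in the equation for $g'$ therefore has norm at most $\sqrt{\pi p}\,|z|$. If $4\sqrt{\pi p}\,|z|<1$, the iteration is a contraction on the ball of radius $2$, and its limit is holomorphic in $z$.

(b) Put $b_c=\sqrt{2\ln2}$. The annealed bound at inverse temperature $b_c$ gives $P_*\le b_c$. If $A\le1/4$, Lemma 1(d) with $b=1/4$ would give $4\ln2\le b_c+1/8+o(1)$, which is false. Also $\frac A2\int_{t_1}^1(1-t)\xi''\le P_*$. Hence $1/4<A\le K$.

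Let $q$ be the last point of $S$ in $[0,t_1]$. Lemma 1(a) gives
$$p(p-1)q^{p-2}(1-q)\le32.$$
Since $p(1-q)\ge1$, this forces first $p(1-q)\to\infty$ and then $\xi'(q)\to0$.

The plateau $[q,t_1]$ thus has length at least $1$ in $\tau$. Formula (14) over a unit time, applied to a 1-Lipschitz datum, gives $g_q''\le K$. Since $\mathbb EH_q^2\le K\xi'(q)$, (F4) yields
$$q=\mathbb E\,g_q'(H_q)^2\le K\xi'(q)=Kpq^{p-1}.$$
So $q\to0$, and the same inequality then forces $q=0$ for large $p$.

Now $\mu^A\equiv A$, and Lemma 1(d) gives
$$\frac{\ln2}A+\frac A2\le b_c+o(1).$$
Hence $A\to b_c$.

Put $L_0=32e$. By Lemma 1(c), $\mu_*=A$ for $\tau\ge L_0$, and $\mu_*\le K/\sqrt\tau$ for $\tau\le L_0$. If $Y<1$, then $\mu_*(Y)>A$, since otherwise $\mu_*$ would be 1RSB along with $\bar\mu$. In either case $\tau(Y)\le L_0$.

Set $z=\zeta/(A\sqrt p)$ with $|\zeta|<10$. By Lemma 4(a), the solution $\psi$ at $\tau=L_0$ is holomorphic in $\zeta$ and equals $|h|+O(1)$. With $Z$ a standard Gaussian variable, (14) gives, for small real $\zeta>0$,
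$$e^{zAg_0(0)}=e^{-\zeta^2(1-L_0/p)/2}\;\mathbb E\exp\left[\frac\zeta{\sqrt p}\,\psi\!\left(L_0,\sqrt{p-L_0}\,Z\right)\right].\tag{22}$$
The right side is holomorphic for $|\zeta|<10$. It converges locally uniformly to
$$e^{-\zeta^2/2}\,\mathbb Ee^{\zeta|Z|}=\operatorname{erfc}(-\zeta/\sqrt2).$$

Within this range, $g_0(0)$ extends holomorphically to a disc around $0$ exactly when the right side of (22) has no zero in that disc. Hurwitz's theorem therefore gives $A\sqrt p\,R\to\sqrt2\,|w_1|$, which is the stated limit.

Finally, $-\sqrt2\,w_1$ has positive real part. For large $p$, the zero that approaches it lies in $|z-\frac12|<\frac12$. By (5), the series is not Borel summable. ∎

## VII. CONCLUSIONS

The series (4) cannot provide a convergent method for all mean-field spin glasses. For every fixed $k$, the models in which the expansion around the optimal $k$RSB state diverges at low temperature are dense among even polynomial mixtures in the $C^1[0,1]$ norm. Neither Borel summation nor a larger fixed number of levels removes these examples. For the expansion that keeps the top of the exact profile, the best guarantee on the radius in terms of the degree has order $p^{-1/2}$.

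Both failures come from a plateau of the exact profile that the reference does not reproduce. Across it, the effective expansion parameter is the mismatch in height multiplied by the standard deviation of the cavity field. This product can be large even when the added interaction has almost no effect on the free energy.

The theorems concern the straight interpolation (4). They do not cover versions of the scheme of Ref. [10] in which the scalar parameters are readjusted at each order or the continuous function is computed from a truncated functional. They assert no divergence for the SK model itself, and they do not exclude Padé approximation or repeated re-expansion along the real segment.
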